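\documentclass[english]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\F}{\mathscr{F}}

\begin{document}

\begin{center}
{\Large \textbf{Relative Variance Bounds for a Class of Network Models:\\[1mm] A Short Proof and a Counterexample}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We consider the sequential Monte Carlo (SMC) estimate of the likelihood of a duplication attachment (DA) network. The main result of Wang, Jasra \& De Iorio (2013) bounds its relative variance in terms of the one-step weights and proposals, and is used to conclude that the variance is polynomial in the size of the network. We show that the result is false as stated. On a graph with $m$ disjoint edges and $m$ isolated vertices its hypothesis holds with polynomial constants, yet the relative variance with $N\geq 2$ particles is at least $(cm)^m/N-1$ for a constant $c>0$. We also give a self-contained proof, a few lines long, of an upper bound that needs no such hypothesis. It yields the inequality of Wang et al., with the constant halved, once their hypothesis is repaired or its constants are enlarged. The proof writes the ratio of the estimate to the likelihood as a product of sample means, each with conditional expectation one.
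\end{abstract}

\section{Introduction}

Duplication attachment models describe a network, such as a network of protein interactions, which grows by making imperfect copies of its vertices. Only the final graph is observed, so the likelihood is a sum over the orders in which the vertices could have arrived. Wiuf et al.~(2006) gave a recursion for this sum and approximated it by importance sampling. Wang et al.~(2013) added resampling, which gives an SMC estimate $L^N$ of the likelihood $L$ based on $N$ particles.

Let $n$ be the number of vertices to be removed. The hypothesis (A1) of Wang et al.~(2013) is that, at step $k$, the weights vary by at most a factor $\xi$ and the proposal probabilities by at most a factor $\xi_k$. Their Proposition 3.1 asserts that, under (A1) and with $K=\xi\sum_{k=0}^{n-1}\xi_k$,
\begin{equation}\label{eq:claim}
N>K\quad\Longrightarrow\quad \E\bigg[\Big(\frac{L^N}{L}-1\Big)^2\bigg]\leq\frac{4K}{N}.
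\end{equation}
\emph{We do not prove this assertion at its stated strength, because it is false.} Proposition \ref{prop:counter} gives a counterexample within the DA model, which applies to the parameter value and to both of the proposals in that article. What we prove instead is a general upper bound (Proposition \ref{prop:upper}). It gives \eqref{eq:claim} when $\xi_k$ compares the likelihoods of the graphs left after $k$ removals. It also gives \eqref{eq:claim} under (A1) itself, provided that the $\xi_k$ are taken exponentially large. The counterexample shows that this exponential cost cannot be avoided.

Upper bounds of this type are known for general Feynman--Kac models. Wang et al.~(2013) invoke C\'erou et al.~(2011), who expand the second moment over the times at which two particles coalesce. The closest argument to ours that we know is in Whiteley et al.~(2016, Theorem 2); see also Schweizer (2012). There the error is written as a sum of martingale differences, the variance at each time is bounded using the variances at all earlier times, and the resulting inequalities are solved to give $(1+C/N)^n-1$. The martingale is the one behind the unbiasedness result in Del Moral (2004), and we claim neither it nor the shape of the bound as new. Our simplification is to use its successive \emph{ratios}. The proof then consists of the variance of a sample mean and the tower property, with no expansion, semigroup estimate or system of inequalities.

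The rest of the article has the following layout. Section \ref{sec:model} describes the model and its likelihood. Section \ref{sec:comp} gives the algorithm and the upper bounds, and locates the error in the earlier proof. Section \ref{sec:counter} presents the counterexample and Section \ref{sec:summary} concludes. The proofs are in the appendix and rely on no outside result about particle methods.

\section{Modelling and Likelihood}\label{sec:model}

\subsection{Model}

Graphs are finite, simple and undirected. We fix a parameter $\theta=(\pi,p,q,r)$ and omit it from the notation. A transition of the DA model picks a parent uniformly from the current graph and adds one new vertex, using the first rule below with probability $\pi$ and the second otherwise.
\begin{enumerate}
\item The new vertex is joined to each neighbour of the parent with probability $p$, and to the parent with probability $q$, all independently.
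\item The new vertex is joined to the parent with probability $r$, and to no other vertex.
\end{enumerate}
For a vertex $\nu$ of a graph $G$, let $\omega(G,\nu)$ be the probability of the transition from $G-\nu$ to $G$, that is, the probability that the new vertex receives exactly the neighbours that $\nu$ has in $G$. We call $\nu$ \emph{removable} if $\omega(G,\nu)>0$. A graph with no removable vertex, such as a single vertex, is \emph{irreducible}.

\subsection{Likelihood Computation}

Following Wiuf et al.~(2006) and Wang et al.~(2013), an irreducible graph has likelihood one, and otherwise
\begin{equation}\label{eq:rec}
L(G)=\frac{1}{|G|}\sum_{\nu\ \mathrm{removable}}\omega(G,\nu)\,L(G-\nu),
\end{equation}
where $|G|$ is the number of vertices. We observe a graph $G_t$ with $t$ vertices and write $L=L(G_t)$. As in those articles, every sequence of removals reaches an irreducible graph after the same number $n=t-t_0\geq 1$ of steps.

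For $0\leq k\leq n$, let $\X_k$ be the set of lists of $k$ vertices that can be removed from $G_t$ in the order listed; $\X_0$ contains only the empty list $\varnothing$. The likelihood of the graph left by a list $x$ is denoted by
$$
\ell(x)=L(G_t-x)>0.
$$
In particular $\ell(\varnothing)=L$, and $\ell=1$ on $\X_n$.

\section{Computational Methods}\label{sec:comp}

\subsection{Sequential Monte Carlo}

At step $k\in\{0,\dots,n-1\}$ a proposal extends $x\in\X_k$ to $y=(x,\nu)\in\X_{k+1}$ with probability $M_k(x,y)$, which is positive for every such extension. The weight of $y$ is
$$
w_k(y)=\frac{\omega(G_t-x,\nu)}{(t-k)\,M_k(x,y)}.
$$
We write $\mu(f)=\sum_x\mu(x)f(x)$ for a measure $\mu$, and $M_k(f)(x)=\sum_yM_k(x,y)f(y)$. The recursion \eqref{eq:rec} then reads
\begin{equation}\label{eq:harm}
M_k(w_k\ell)=\ell\quad\text{on }\X_k.
\end{equation}

Starting from $\eta_0^N=\delta_{\varnothing}$, the algorithm repeats the following for $k=0,\dots,n-1$.
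\begin{enumerate}
\item Independently for $i=1,\dots,N$, draw a list from $\eta_k^N$ and extend it using $M_k$. Call the result $Y_k^i$.
\item Set
$$
W_k=\frac1N\sum_{i=1}^Nw_k(Y_k^i),\qquad
\eta_{k+1}^N=\frac{1}{NW_k}\sum_{i=1}^Nw_k(Y_k^i)\,\delta_{Y_k^i}.
$$
\end{enumerate}
The estimate is $L^N=W_0\cdots W_{n-1}$. This is SMC with multinomial resampling at every step, the version for which \eqref{eq:claim} was stated.

\begin{prop}\label{prop:upper}
Let $c_k=\max(w_k\ell)/\min(w_k\ell)$, the extrema being over $\X_{k+1}$. For every $N\geq1$ we have $\E[L^N]=L$ and
$$
\E\bigg[\Big(\frac{L^N}{L}-1\Big)^2\bigg]\leq\prod_{k=0}^{n-1}\Big(1+\frac{c_k-1}{N}\Big)-1.
$$
\end{prop}

To relate this to \eqref{eq:claim}, we state the hypothesis of Wang et al.~(2013) next to a repaired version. All the constants lie in $[1,\infty)$ and may depend on $n$.
\begin{itemize}
\item[(\textbf{A1})] For $0\leq k\leq n-1$, $\max w_k\leq\xi\min w_k$. For $1\leq k\leq n-1$, $M_k(x,y)\leq\xi_kM_k(x',y')$ whenever $x,x'\in\X_k$ and $y,y'\in\X_{k+1}$ extend $x,x'$ respectively.
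\item[(\textbf{A2})] For $0\leq k\leq n-1$, $\max w_k\leq\xi\min w_k$. For $1\leq k\leq n-1$, $\ell(x)\leq\xi_k\,\ell(x')$ for all $x,x'\in\X_k$.
\end{itemize}
The constant $\xi_0$ appears in $K$ but not in (A1); Remark 3.1 of Wang et al.~(2013) takes it to be $n$. We allow any $\xi_0\geq1$.

\begin{cor}\label{cor:main}
The implication \eqref{eq:claim} holds, with $2$ in place of $4$, in each of the following cases:
\begin{itemize}
\item[(i)] (A2) holds;
\item[(ii)] (A1) holds and $\xi_k\geq\xi^{n-k}$ for $1\leq k\leq n-1$.
\end{itemize}
\end{cor}

\begin{rem}
Enlarging the $\xi_k$ preserves (A1). So, by (ii), whenever (A1) holds it holds with \emph{some} explicit constants for which \eqref{eq:claim} is true. What fails is \eqref{eq:claim} for \emph{arbitrary} constants satisfying (A1), which is how the result is used to deduce polynomial growth.
\end{rem}

\subsection{Some Remarks}

The appendix of Wang et al.~(2013) argues that (A1) implies
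\begin{equation}\label{eq:false}
M_k(\varphi)(x)\leq\xi_k\,M_k(\varphi)(x')\qquad\text{for all }\varphi>0\text{ and }x,x'\in\X_k.
\end{equation}
However, distinct lists have no common extension. If $\varphi$ equals $1$ on the extensions of $x$ and $\varepsilon$ elsewhere, then for $x'\neq x$ the inequality becomes $1\leq\xi_k\varepsilon$, which fails for small $\varepsilon$. The slip occurs where an inequality valid only for extensions of $x'$ is summed over all lists. By \eqref{eq:harm}, the second half of (A2) is exactly \eqref{eq:false} for the single function $\varphi=w_k\ell$. Thus (A2) asks for less than the intermediate claim of that proof.

Hypotheses like (A2) have been used elsewhere; see condition (A1) of Andrieu et al.~(2018) and Assumption 3.3 of Golowich et al.~(2026). The gap between one-step and global hypotheses also appears in Zhu \& Lu (2026), in the setting of language models.

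\section{A Counterexample}\label{sec:counter}

Let $\alpha=\pi q+(1-\pi)r$ be the probability that a new vertex is joined to its parent, and put $\beta=(1-p)(1-\alpha)$. Suppose that $0<\alpha<1$ and $p<1$. This includes the value $\theta=(1,0.66,0.33,0)$ used in the experiments of Wang et al.~(2013). That article considers two proposals: the uniform one, and the conditionally optimal one, $M_k(x,(x,\nu))\propto\omega(G_t-x,\nu)$.

\begin{prop}\label{prop:counter}
Let $G_t$ consist of $m\geq1$ disjoint edges and $m$ isolated vertices, so that $t=3m$. Then every vertex is removable until only one is left, so $n=3m-1$, and the following hold.
\begin{itemize}
\item[(i)] (A1) holds with $\xi=n/(\alpha\beta)$, with $\xi_k=1$ for the uniform proposal and $\xi_k=\xi^2$ for the conditionally optimal one. If $\alpha\geq1/2$ and $n\geq1/\beta$, one can take $\xi=n$ for the uniform proposal.
\item[(ii)] For every proposal and every $N\geq2$,
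$$
\E\bigg[\Big(\frac{L^N}{L}-1\Big)^2\bigg]\geq\frac1N\Big(\frac{\beta^5m}{3000}\Big)^m-1.
$$
\end{itemize}
\end{prop}

\begin{rem}
Take the constants in (i) and $\xi_0=n$, so that $K$ is polynomial in $m$, and let $N=\lfloor K\rfloor+1$. Then \eqref{eq:claim} would make the relative variance less than $4$, whereas by (ii) it tends to infinity with $m$. This disproves Proposition 3.1 of Wang et al.~(2013). For $\alpha\geq1/2$ the same reasoning applies to the constants $\xi=n$ and $\xi_k=n-k$ of their Remark 3.1. That article states (A1) over all lists of distinct vertices, but here every such list can be removed, so this makes no difference.
\end{rem}

\begin{rem}
With $\xi=n$ in this example, (ii) shows that any $K\geq1$ for which \eqref{eq:claim} is true satisfies
$$
K+1\geq\tfrac15\big(\beta^5m/3000\big)^m=\xi^{(1/3-o(1))n}.
$$
Corollary \ref{cor:main}(ii), with $\xi_0=1$ and $\xi_k=\xi^{n-k}$, supplies a valid $K\leq n\xi^n$. So the bound under (A1) alone is sharp up to a constant factor in the exponent.
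\end{rem}

The mechanism is as follows. Every complete reduction breaks all $m$ edges, and breaking one early costs a factor of order $1/m$. The weights record this cost only when it is paid. Resampling therefore favours lists that postpone it, although postponing it changes the final product comparatively little.

\section{Summary}\label{sec:summary}

The relative variance of the SMC estimate for a DA network is controlled by the one-step weights together with the likelihoods of the partly reduced graphs, and one telescoping product proves this. Conditions on the one-step weights and proposals do not by themselves give a polynomial bound, and in our example no choice of proposal helps. The example is a worst case. We have not determined whether polynomially many particles suffice for a typical graph drawn from the model, and we have not treated stratified or dynamic resampling.

\appendix

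\section{Relative Variance Results}

Let $\F_k$ be the $\sigma$-algebra generated by the steps before step $k$, with $\F_0$ trivial. We use one property of the algorithm: given $\F_k$, the particles $Y_k^1,\dots,Y_k^N$ are i.i.d., with $\E[f(Y_k^i)\mid\F_k]=\eta_k^N(M_k(f))$.

\subsection{The Upper Bound}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
Put
$$
R_k=W_k\,\frac{\eta_{k+1}^N(\ell)}{\eta_k^N(\ell)}=\frac1N\sum_{i=1}^N\frac{(w_k\ell)(Y_k^i)}{\eta_k^N(\ell)}.
$$
Since $\eta_0^N(\ell)=L$ and $\eta_n^N(\ell)=1$, the first expression telescopes to $R_0\cdots R_{n-1}=L^N/L$. In the second expression, by \eqref{eq:harm}, the denominator is the mean of each numerator given $\F_k$. So, given $\F_k$, the $N$ summands are i.i.d.\ with mean one and lie in $[0,c_k]$; their second moment is therefore at most $c_k$. Hence
$$
\E[R_k\mid\F_k]=1,\qquad \E[R_k^2\mid\F_k]\leq1+\frac{c_k-1}{N}.
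$$
Conditioning on $\F_{n-1},\dots,\F_0$ in turn gives $\E[L^N/L]=1$ and $\E[(L^N/L)^2]\leq\prod_k(1+(c_k-1)/N)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:main}]
(i) We have $c_k\leq\xi\xi_{k+1}$ for $k\leq n-2$, and $c_{n-1}\leq\xi\leq\xi\xi_0$ because $\ell=1$ on $\X_n$. Thus $\sum_kc_k\leq K$, and the relative variance is at most $e^{K/N}-1$. This is at most $2K/N$ when $N>K$.

(ii) By \eqref{eq:harm} and backward induction, on $\X_k$ the function $\ell$ lies between $\prod_{j=k}^{n-1}\min w_j$ and $\prod_{j=k}^{n-1}\max w_j$. The ratio of these bounds is at most $\xi^{n-k}\leq\xi_k$, so (A2) holds.
\end{proof}

\subsection{The Lower Bound}

This subsection is needed only for the counterexample. Define measures $\gamma_k$ on $\X_k$ by $\gamma_0=\delta_\varnothing$ and $\gamma_{k+1}(f)=\gamma_k(M_k(w_kf))$. They do not depend on the proposal: if $P(x)$ is the product of the $k$ factors $\omega$ met in removing $x\in\X_k$, then
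\begin{equation}\label{eq:gamma}
\gamma_k(x)=\frac{P(x)}{t(t-1)\cdots(t-k+1)},\qquad L=\gamma_n(1).
\end{equation}
The next lemma amounts to keeping one term of the expansion in C\'erou et al.~(2011). We prove it directly.

\begin{lem}\label{lem:lower}
For $N\geq2$ and $0\leq m\leq n-1$,
$$
\E[(L^N)^2]\geq\frac1N\Big(1-\frac1N\Big)^m\gamma_m(1)\,\gamma_m(\ell^2).
$$
\end{lem}

\begin{proof}
Let $\gamma_k^N=W_0\cdots W_{k-1}\,\eta_k^N$, so that $\gamma_0^N=\gamma_0$ and
\begin{equation}\label{eq:step}
\gamma_{k+1}^N(f)=\frac{\gamma_k^N(1)}{N}\sum_{i=1}^N(w_kf)(Y_k^i).
\end{equation}
The proof of Proposition \ref{prop:upper} shows that $\E[L^N\mid\F_{m+1}]=LR_0\cdots R_m=\gamma_{m+1}^N(\ell)$. Apply Jensen's inequality, square \eqref{eq:step} and keep only the $N$ diagonal terms. Since $M_m((w_m\ell)^2)\geq\ell^2$ by \eqref{eq:harm}, we obtain
$$
\E[(L^N)^2]\geq\E[\gamma_{m+1}^N(\ell)^2]
\geq\frac1N\,\E\big[\gamma_m^N(1)^2\,\eta_m^N(\ell^2)\big]
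=\frac1N\,\E\big[\gamma_m^N(1)\,\gamma_m^N(\ell^2)\big].
$$
For $f,g\geq0$, multiplying two copies of \eqref{eq:step} and keeping only the $N(N-1)$ off-diagonal terms gives
$$
\E\big[\gamma_{k+1}^N(f)\,\gamma_{k+1}^N(g)\mid\F_k\big]\geq\Big(1-\frac1N\Big)\gamma_k^N(M_k(w_kf))\,\gamma_k^N(M_k(w_kg)).
$$
Applying this for $k=m-1,\dots,0$, starting from $f=1$ and $g=\ell^2$, proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:counter}]
Let $G$ be an induced subgraph of $G_t$ with $s\geq2$ vertices. All its degrees are at most one, and
\begin{equation}\label{eq:omega}
\omega(G,\nu)=\frac{\alpha}{s-1}\quad\text{if $\nu$ has a neighbour},\qquad
\beta\leq\omega(G,\nu)\leq1-\alpha\quad\text{if $\nu$ is isolated}.
\end{equation}
In the first case the neighbour is isolated in $G-\nu$, so a link to it cannot be inherited. It must itself be chosen as the parent and then be joined to $\nu$. In the second case, a parent of degree $d\in\{0,1\}$ produces an isolated vertex with probability $\pi(1-q)(1-p)^d+(1-\pi)(1-r)$, which lies in $[\beta,1-\alpha]$. In particular every vertex of $G$ is removable, so $t_0=1$ and $n=3m-1$.

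(i) By \eqref{eq:omega}, every $\omega$ lies in $[\alpha\beta/n,1]$. For the uniform proposal $M_k=1/(t-k)$ and $w_k=\omega$. For the conditionally optimal proposal $w_k$ is the average of $\omega(G_t-x,\nu)$ over $\nu$, and $M_k=\omega/((t-k)w_k)$. This gives the first assertion. At a fixed step $s=t-k$ is fixed, so by \eqref{eq:omega} the ratio of two values of $\omega$ is at most $\max\{(1-\alpha)n/\alpha,\,1/\beta\}$. This gives the second.

(ii) We estimate $\gamma_m(1)$, $\gamma_m(\ell^2)$ and $L$. By \eqref{eq:gamma}, the total $\gamma_m$-mass of the $m!$ orderings of a given set of $m$ vertices is their average value of $P$ multiplied by $\binom{3m}{m}^{-1}\geq8^{-m}$.

First take the set of isolated vertices. Then $P\geq\beta^m$, so
$$
\gamma_m(1)\geq(\beta/8)^m.
$$
Next take a set containing one endpoint of each edge. Then $P\geq(\alpha/(3m))^m$. The remaining graph has $2m$ isolated vertices, so $\ell\geq\beta^{2m}$ by \eqref{eq:rec} and \eqref{eq:omega}. Therefore
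$$
\gamma_m(\ell^2)\geq\Big(\frac{\alpha\beta^4}{24m}\Big)^m.
$$
Finally, by \eqref{eq:gamma}, $L$ is the average of $P$ over the $t!$ lists in $\X_n$. Each list breaks the $m$ edges at $m$ distinct positive values of $s-1$, and its other factors are at most one. Therefore
$$
L\leq\frac{\alpha^m}{m!}\leq\Big(\frac{e\alpha}{m}\Big)^m.
$$
Since $m\leq n-1$ and $1-1/N\geq1/2$, Lemma \ref{lem:lower} gives
$$
\E\bigg[\Big(\frac{L^N}{L}\Big)^2\bigg]\geq\frac1N\Big(\frac{\beta^5m}{384e^2\alpha}\Big)^m\geq\frac1N\Big(\frac{\beta^5m}{3000}\Big)^m.
$$
As $\E[L^N/L]=1$, subtracting one completes the proof.
\end{proof}

\end{document}
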